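\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,times}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{\operatorname{tr}}

\title{Differentially Private Training Without the Cost of Adaptivity:\\ A Cascaded Error-Feedback Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
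A differentially private optimizer can draw fresh noise at every step, and pay for composition over the steps. It can instead perturb the objective once, and pay when the optimizer overfits the perturbation. Clipped error feedback was proposed as a remedy for clipping bias. We show that a cascade of logarithmically many such feedback loops removes both of the above costs. Suppose the per-sample gradients factor as $\nabla f(x;\xi)=A(x)\psi(\xi)$, with $\norm{\psi(\xi)}\le1$ and $\norm{A(x)}_F\le\Gamma$. From $N$ samples, our polynomial-time algorithm answers $T$ \emph{adaptively chosen} gradient queries, each with error $\tilde\cO(\Gamma/(N\epsilon))$. This is the error of the Gaussian mechanism on queries fixed in advance, and $T$ and the model dimension enter only through logarithms. Smooth non-convex problems in this class are therefore solved to gradient norm $\tilde\cO(\Gamma/(N\epsilon))$, which we show is minimax optimal. For an arbitrary Lipschitz loss on a finite data universe, no factorization has to be supplied. For large $N$, the algorithm is then within polylogarithmic factors of the best private mechanism that is told the whole training trajectory beforehand.
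\end{abstract}

\section{Introduction}

\noindent{\bf Background.} The standard way to train a model with differential privacy (DP)~\citep{dwork06} is stochastic gradient descent with gradient clipping (DPSGD-GC)~\citep{abadi}. Its gradient estimates carry a bias from clipping and a variance from the injected noise. Zhang, Bu, Wu and Hong~\citep{dice} proposed DiceSGD to attack the bias. DiceSGD stores the clipping error in a hidden buffer and returns it to the optimizer in clipped installments. The bias remains an active subject~\citep{xu26}.

The noise is costly even when nothing is clipped. Releasing $T$ gradients multiplies its size by $\sqrt T$. With $N$ samples and $d$ parameters, noisy gradient descent consequently stops at gradient norm $(\sqrt d/(N\epsilon))^{1/2}$ on smooth non-convex problems~\citep{wang17}. Variance reduction improves the exponent to $2/3$~\citep{arora,tran,murata}. Exponent $1$ is known for special landscapes, or in exponential time with a worse dependence on $d$~\citep{lowy}.

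\noindent{\bf Challenges.} The gradients along a trajectory can be highly redundant. If the trajectory were known in advance, the factorization mechanism~\citep{li,ntz,enu} would exploit this almost optimally. It writes all the queries as linear functions of one bounded statistic and perturbs that statistic once. A good factorization can even be built online, which gives nearly the same error when the queries arrive one at a time but are chosen non-adaptively~\citep{ntu}.

An optimizer, however, chooses each query from the earlier answers. Privacy survives this adaptivity~\citep{denisov}, but accuracy does not: the answers reveal the noise, and later queries can align with it. There are three standard responses. One can draw fresh noise and pay $\sqrt T$. One can perturb the objective once~\citep{functional,hall} and bound the noise over the whole parameter space, which in general costs $\sqrt d$. Or one can check a running hypothesis against the data by the sparse vector technique~\citep{pmw,gru}, which degrades the error from $1/N$ to $1/\sqrt N$. For general classes of queries, adaptivity is provably expensive~\citep{bsu}. We ask whether it has to be expensive for gradients.

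\noindent{\bf Our Contributions.} It does not. Overfitted noise is a bias, and we show that clipped error feedback (EF) cancels it. Our algorithm, CascadeGD, keeps $\cO(\log N)$ independently perturbed copies of the statistic. Each copy is corrected by the next one through a hidden buffer. The main step of the analysis shows that the number of corrections falls geometrically along the cascade. The last copy therefore never triggers a correction, and it cannot be overfitted. Our results are as follows.
\begin{itemize}[leftmargin=*,nosep]
\item Against any optimizer, \emph{every} gradient returned by CascadeGD is as accurate as under the non-adaptive factorization mechanism, up to logarithms (Theorem~\ref{thm:acc}).
\item For smooth non-convex losses with factorization constant $\Gamma$, the optimal gradient norm is $\tilde\Theta(\Gamma/(N\epsilon))$, and it is attained in polynomial time (Corollary~\ref{cor:opt} and Theorem~\ref{thm:minimax}). In particular, the minimax rate for arbitrary Lipschitz and smooth losses on a universe $\cZ$ is $\tilde\Theta(\sqrt{|\cZ|}/(N\epsilon))$ when $|\cZ|\lesssim\min\{d,N\epsilon\}$.
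\item For every Lipschitz loss on a finite universe and large $N$, CascadeGD nearly matches the best offline private mechanism for the trajectory that actually occurs (Theorem~\ref{thm:universal}). With $d=1$, this extends the $\gamma_2$-norm error bound for statistical queries to adaptively chosen queries.
\end{itemize}
We take the idea of a hidden buffer with clipped feedback from~\citep{dice}, but use none of the theorems of that paper.

\section{Preliminaries}

\subsection{Notations and assumptions}
\paragraph{Problem formulation} The dataset $\cD=(\xi_1,\dots,\xi_N)$ has entries in a universe $\cZ$. We consider
\[
\min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f(x;\xi_i).
\]
Two datasets are neighbors if they differ in one entry. We write $\clip(v,C)=\min\{1,C/\norm v\}\,v$. The Frobenius norm of a matrix $A$ is $\norm A_F$, and its $k$-th row is $A_k$. The notation $\tilde\cO$ hides polylogarithmic factors, including those in $1/\delta$.

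\begin{definition}[zCDP~\citep{zcdp}]
A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(\cD)\Vert\mathcal M(\cD'))\le\rho\alpha$ for all neighbors $\cD,\cD'$ and all $\alpha>1$, where $D_\alpha$ is the R\'enyi divergence.
\end{definition}
We use two facts from~\citep{zcdp}. A $\rho$-zCDP mechanism is $k^2\rho$-zCDP for changes of $k$ entries. It is also $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Thus $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-DP whenever $\epsilon\le\log(1/\delta)$.

\begin{definition}[Online factorization]\label{def:fact}
An online factorization is a rule with no access to $\cD$. Given $x^1,\dots,x^t$, it produces a feature map $\psi^t:\cZ\to\R^{m_t}$ and a matrix $A^t\in\R^{d\times m_t}$ such that $\psi^t$ is obtained from $\psi^{t-1}$ by appending coordinates, and
\[
\nabla f(x^t;\xi)=A^t\psi^t(\xi),\qquad \norm{\psi^t(\xi)}\le1,\qquad\forall\,\xi\in\cZ .
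\]
\end{definition}
The simplest case is a fixed feature map, $\nabla f(x;\xi)=A(x)\psi(\xi)$. The dependence on $x$ is arbitrary. Section~\ref{sec:examples} gives examples.

\subsection{DPSGD-GC and the factorization mechanism}
Let $\theta=\frac1N\sum_i\psi^t(\xi_i)$, so that $\nabla f(x^t)=A^t\theta$. The factorization mechanism returns $A^t(\theta+w)$, where the coordinates of $w$ are Gaussian with standard deviation $\sigma\asymp1/(N\sqrt\rho)$. If $A^t$ is independent of $w$, the error is about $\sigma\norm{A^t}_F$.

Full-batch DPSGD-GC is the special case that appends $\clip(\nabla f(x^t;\xi),G)/(G\sqrt T)$ to the features at each step. Its queries never share coordinates, and $\norm{A^t}_F=G\sqrt{dT}$.

\paragraph{Overfitting analysis} A better factorization must reuse coordinates, and then independence fails. Suppose $\theta=0$ and the first $m$ queries are the coordinate vectors of $\R^m$. Their answers reveal $w$. The next query can be the unit vector $w/\norm w$, on which the error is about $\sigma\sqrt m$.

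\subsection{Error feedback}
EF keeps the discrepancy between a desired signal and a transmitted signal in a buffer, and uses it to correct later transmissions~\citep{karimireddy,dice}. Private multiplicative weights and its Euclidean version~\citep{pmw,gru} can be viewed as one such loop, in which a public hypothesis is corrected whenever it disagrees with the data. The reusable holdout~\citep{holdout} and the Ladder~\citep{ladder} observe that a reference consulted in this way reveals little when disagreements are rare. We use their description-length argument. A single loop with accuracy $\alpha$ may make $1/\alpha^2$ corrections, and paying for them is what gives the rate $1/\sqrt N$. Our new ingredients are the stacking of loops and a potential that couples adjacent ones.

\section{Differentially private cascaded error feedback}\label{sec:alg}

\subsection{Algorithm description}
CascadeGD is given in Algorithm~\ref{alg:main}. It has levels $j=0,\dots,J$, and level $j$ estimates $\theta$ by $\theta_j+e_j$. Here $\theta_0=0$, the vectors $\theta_1,\dots,\theta_J$ are independent noisy copies of $\theta$, and $e_j$ is an error buffer. For each scalar query, the levels are visited from the top down. While level $j$ disagrees with level $j+1$ by more than $C$, the clipped disagreement is fed back into $e_j$. Only level $0$ answers the optimizer.

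\begin{algorithm}[t]
\caption{CascadeGD}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x^1,\cD,J,\sigma,C$, an online factorization
\STATE {\bf Initialize:} $e_0=\dots=e_J=0$ and $\theta_0=0$ (padded with zeros as coordinates are added)
\FOR{$t=1,\dots,T$}
\STATE Obtain $A^t,\psi^t$, and extend $\theta=\frac1N\sum_i\psi^t(\xi_i)$ to the new coordinates
\STATE For $j=1,\dots,J$, extend $\theta_j=\theta+w_j$, with i.i.d.\ $\mathcal N(0,\sigma^2)$ noise on the new coordinates
\FOR{$k=1,\dots,d$}
\STATE $a=A^t_k/\norm{A^t_k}$ \quad ($a=0$ if $A^t_k=0$)
\FOR{$j=J-1,\dots,0$}
\WHILE{$r:=\lin{a,(\theta_j+e_j)-(\theta_{j+1}+e_{j+1})}$ satisfies $|r|>C$}
\STATE $e_j\leftarrow e_j-\clip(r,C)\,a$ \qquad // one \emph{correction} at level $j$
\ENDWHILE
\ENDFOR
\STATE $v^t_k=\lin{A^t_k,e_0}$
\ENDFOR
\STATE Give $v^t$ to the optimizer and receive $x^{t+1}$ \quad (by default $x^{t+1}=x^t-v^t/L$)
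\ENDFOR
\end{algorithmic}
\end{algorithm}

For privacy level $\rho$ and failure probability $\beta\in(0,1)$, we set
\begin{equation}\label{eq:param}
J=\lceil\log_8(2+N^2\rho)\rceil,\qquad \sigma^2=\frac{2J}{N^2\rho},\qquad \kappa=2\log\frac{8(dT+J)}\beta,\qquad C=8\sigma\sqrt\kappa .
\end{equation}
The threshold $C$ depends on neither the loss nor the data.

\subsection{Theoretical analysis}
Two features make the analysis delicate. Each level is corrected toward a target that is itself noisy, overfitted and moving. Also, information travels in both directions, because a correction at level $j$ reveals something about both $w_j$ and $w_{j+1}$.

\paragraph{Assumptions} The following assumptions are used only for the convergence rate.
\begin{assumption}[Smoothness and lower boundedness]\label{as:smooth}
The average loss $f$ has an $L$-Lipschitz gradient, and $f(x^1)-\inf f\le\Delta$.
\end{assumption}
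\begin{assumption}[Bounded factorization]\label{as:fact}
The online factorization always satisfies $\norm{A^t}_F\le\Gamma$.
\end{assumption}

Our main theorem needs neither of them.

\begin{theorem}\label{thm:acc}
Fix a dataset, an online factorization and an optimizer. The optimizer may be randomized, and it may know the dataset. With the parameters~\eqref{eq:param}, with probability at least $1-\beta$,
\[
|v^t_k-\partial_kf(x^t)|\le\tau\norm{A^t_k}\quad\text{for all }t,k,\qquad\text{where }\ \tau:=(J+1)C=\cO\Big(\frac{J^{3/2}\sqrt\kappa}{N\sqrt\rho}\Big).
\]
In particular, $\norm{v^t-\nabla f(x^t)}\le\tau\norm{A^t}_F$ for every $t$. On the same event, at most $N^2\rho$ corrections are made in total.
\end{theorem}

{\bf Proof sketch of Theorem~\ref{thm:acc}:} Let $M_j$ be the total number of corrections at level $j$.
\begin{enumerate}[leftmargin=*]
\item Given the other copies, the run depends on $w_j$ only through the corrections at levels $j-1$ and $j$. So $w_j$ can be overfitted by at most about $\sigma\sqrt{\kappa(M_{j-1}+M_j)}$.
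\item Corrections at level $j$ decrease the squared distance between levels $j$ and $j+1$. Step 1 limits how far this distance can fall. This gives roughly $M_j\le2M_{j+1}+(M_{j-1}+2M_j+M_{j+1})/32$.
\item Solving these inequalities from the top gives $M_j\le M_{j-1}/8$. Since $M_0=\cO(1/C^2)$, we get $M_{J-1}=0$. The top copy is therefore accurate on every query, and level $0$ is within $JC$ of it.
\end{enumerate}
The full proof is in Appendix~\ref{app:acc}. Apart from computing the factorization, the algorithm uses $\cO(m_T(N+JdT+N^2\rho))$ arithmetic operations on the event of the theorem.

\paragraph{Privacy guarantee} The buffers are functions of the noisy copies, so the hidden state needs no separate accounting.
\begin{theorem}\label{thm:dp}
For any online factorization and any optimizer without other access to $\cD$, the whole run of CascadeGD is $\rho$-zCDP.
\end{theorem}

The two theorems give the following utility-privacy trade-off.
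\begin{corollary}\label{cor:opt}
Under Assumptions~\ref{as:smooth} and~\ref{as:fact}, run CascadeGD with the default update for $T=\lceil L\Delta N^2\rho/\Gamma^2\rceil$ iterations. Let $\hat x$ be an iterate $x^t$ with the smallest $\norm{v^t}$. With probability at least $1-\beta$,
\[
\norm{\nabla f(\hat x)}\le4\tau\Gamma=\tilde\cO\Big(\frac{\Gamma}{N\sqrt\rho}\Big).
\]
\end{corollary}
The quantities $d$, $L$ and $\Delta$ appear only inside a logarithm. Table~\ref{tab:compare} compares this rate with those that existing techniques give for the same class.

\begin{table}[t]
\centering\small
\caption{Guarantees under Assumptions~\ref{as:smooth} and~\ref{as:fact}, with $L=\Delta=\Gamma=1$ and $\nu=1/(N\sqrt\rho)$. Logarithms are omitted. The third and fourth rows are the direct applications of those techniques to this class.}\label{tab:compare}
\begin{tabular}{l|cl}
\hline
Algorithm & Gradient norm & Additional requirement\\
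\hline
DPSGD-GC~\citep{abadi,wang17} & $(\sqrt d\,\nu)^{1/2}$ & none\\
Private variance reduction~\citep{arora,tran,murata} & $(\sqrt d\,\nu)^{2/3}$ & per-sample smoothness\\
One noisy copy and a union bound~\citep{functional,hall} & $\sqrt d\,\nu$ & fixed $\psi$, Lipschitz $A(\cdot)$\\
One feedback loop with sparse vector~\citep{pmw,gru} & $\nu^{1/2}$ & none\\
{\bf CascadeGD} & $\nu$ & none\\
\hline
Lower bound (Theorem~\ref{thm:minimax}) & $\nu$ & \\
\hline
\end{tabular}
\end{table}

\paragraph{Optimality} A standard hypercube argument shows that the rate cannot be improved, even for convex losses.
\begin{theorem}\label{thm:minimax}
Let $\rho\le1/4$, and let $r\le\min\{d,2N\sqrt\rho\}$ be a positive integer. There is a convex, $G$-Lipschitz, $L$-smooth loss on a universe of size $2r+1$ that satisfies Assumptions~\ref{as:smooth} and~\ref{as:fact} with $\Delta=G^2/(8L)$ and $\Gamma=G\sqrt r$, and has the following property. Every $\rho$-zCDP algorithm, on some dataset, returns with probability at least $1/7$ a point $\hat x$ with $\norm{\nabla f(\hat x)}\ge\Gamma/(23N\sqrt\rho)$.
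\end{theorem}

We next remove the need to know a factorization. Let $\cZ$ be finite, and let $Q^t\in\R^{d\times\cZ}$ have columns $\nabla f(x^t;\xi)$. The best factorization constant in hindsight is
\begin{equation}\label{eq:gamma}
\Gamma(Q^1,\dots,Q^t):=\min\Big\{\max_{s\le t}\norm{A^s}_F:\ Q^s=A^s\Psi\text{ for all }s\le t,\ \text{all columns of $\Psi$ have norm}\le1\Big\}.
\end{equation}
We abbreviate it by $\Gamma_t$. It is a norm, and for $d=1$ it is the $\gamma_2$ norm of the query matrix.

\begin{theorem}\label{thm:universal}
Let $\cZ$ be finite, let $\norm{\nabla f(x;\xi)}\le G$ everywhere, and put $\ell=\lfloor\log_2(T|\cZ|)\rfloor+2$.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item There is an online factorization, computable in time $\mathrm{poly}(|\cZ|,d,T)$, with the following guarantee. Against any optimizer, with probability at least $1-\beta$, CascadeGD satisfies
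\[
\norm{v^t-\nabla f(x^t)}\le6\ell^4\tau\max\{G,\Gamma_t\}\qquad\text{for all }t\le T.
\]
\item Suppose $\cZ$ consists of one record with zero gradient and $k$ other records. Let $\rho\le1/2$ and $N\ge k\lceil\sqrt{k/\rho}\rceil$. Fix any points $x^1,\dots,x^T$ in advance. Every $\rho$-zCDP mechanism that estimates the gradients at these points has, for some dataset and some $t$,
\[
\big(\E\norm{v^t-\nabla f(x^t)}^2\big)^{1/2}\ge\frac{\Gamma_T}{4N\sqrt\rho}.
\]
\end{enumerate}
\end{theorem}
The quantity $\Gamma_T$ is at least the largest column norm of any $Q^t$. Hence the two parts match up to polylogarithmic factors whenever the bound $G$ is attained, up to a constant, somewhere on the trajectory. Neither part uses that the columns of $Q^t$ are gradients, so both apply to arbitrary vector-valued statistical queries.

Part (ii) is a version of known offline lower bounds~\citep{bdkt,ntz,enu}. Online factorizations of the kind used in part (i) were obtained for scalar queries by Nikolov, Tang and Ullman~\citep{ntu}. We prove the forms we need. The new content is that the upper bound holds under adaptivity.

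\section{Examples}\label{sec:examples}

\noindent{\bf Arbitrary models on discrete data.} Let $\psi(\xi)$ be the indicator vector of $\xi$, and let $A^t=Q^t$. Every $G$-Lipschitz loss then has $\Gamma\le G\sqrt{|\cZ|}$, however many parameters the model has. By Corollary~\ref{cor:opt} and Theorem~\ref{thm:minimax}, the minimax gradient norm for Lipschitz and smooth losses is $\tilde\Theta(G\sqrt{|\cZ|}/(N\sqrt\rho))$. This holds for $3\le|\cZ|\le\min\{d,N\sqrt\rho\}$, $\rho\le1/4$ and $\Delta\ge G^2/(8L)$.

\noindent{\bf Losses polynomial in the data.} Suppose $\norm\xi\le1$ and $\nabla f(x;\xi)=\sum_{k=0}^pB_k(x)\xi^{\otimes k}$, as in moment matching. Concatenating the suitably weighted tensor powers gives $\Gamma\le\sum_k\sup_x\norm{B_k(x)}_F$.

\noindent{\bf Kernel losses.} Suppose each $f(\cdot;\xi)$ lies in the unit ball of the reproducing kernel Hilbert space of a twice continuously differentiable kernel $K$. Then $\partial_kf(x^t;\xi)=\lin{\partial_kK(x^t,\cdot),f(\cdot;\xi)}$. Apply Gram--Schmidt to these representers as they arrive, and let $\psi^t(\xi)$ list the coordinates of $f(\cdot;\xi)$. Bessel's inequality shows that this is an online factorization, with $m_t\le dt$ and $\norm{A^t}_F^2=\tr\nabla_x\nabla_{x'}K(x^t,x^t)$. Each feature is a linear combination of that sample's own gradients.

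\noindent{\bf Clipping bias and tuning.} Suppose $\nabla f(x;\xi)=A(x)\psi(\xi)$ with $\norm{A(x)}_F\le\Gamma$, but $\psi$ is unbounded. Clip once, using the features $\clip(\psi,R)/R$ and the matrices $RA(x)$. This is an exact factorization of the losses $\min\{1,R/\norm{\psi(\xi)}\}f(x;\xi)$, whose weights do not depend on $x$. The clipped field thus remains a gradient field. By Theorem~\ref{thm:acc}, the error against the unclipped gradient is at most $\Gamma\big(R\tau+\frac1N\sum_i(\norm{\psi(\xi_i)}-R)_+\big)$. With a fixed feature map, restarts and step-size searches are simply further queries. They cost no privacy and affect the error only through $\kappa$.

\section{Conclusion}
A cascade of clipped feedback loops makes the Gaussian factorization mechanism accurate under adaptive queries, at a polylogarithmic cost. This gives optimal, dimension-free rates for private non-convex optimization under a bounded factorization. On a finite universe it gives gradient estimates that compete with full knowledge of the trajectory.

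The results have limits. They do not improve the worst-case rate for general Lipschitz and smooth losses on an unrestricted universe, where $\Gamma_T$ can grow with $T$. The universal factorization takes time polynomial in $|\cZ|$. We have not optimized the logarithmic factors or run experiments.

\appendix
\section{Proof of results in Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
We condition on the coins of the optimizer, so that it is deterministic. We draw each $w_j$ in advance as an infinite i.i.d.\ sequence. Queries and buffers have finite support, so all the inner products below are finite sums.

Let $\theta$ denote the final vector $\frac1N\sum_i\psi^T(\xi_i)$. Then $\norm\theta\le1$. A query involves only coordinates that already exist, so its inner product with the current $\theta$ equals its inner product with the final one. Put $w_0=-\theta$, so that $\theta_j=\theta+w_j$ also holds for $j=0$.

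There are $n=dT$ scalar queries. Every while-loop terminates, because a correction reduces $|r|$ by exactly $C$. Let $M_j$ be the total number of corrections at level $j$, with $M_J=0$. For $0\le j<J$, let $u_j=e_j-e_{j+1}$.

\medskip\noindent{\bf Step I: a copy is overfitted only through adjacent corrections.} Define
\[
b_0=1,\qquad b_j=\sigma\sqrt{\kappa(M_{j-1}+M_j+1)}\quad(1\le j\le J).
\]
We claim that, with probability at least $1-\beta$, both of the following hold.
\begin{enumerate}[label=(E\arabic*),nosep]
\item At the end of the run, $|\lin{u_j,w_j}|\le b_j\norm{u_j}$ and $|\lin{u_j,w_{j+1}}|\le b_{j+1}\norm{u_j}$ for all $0\le j<J$.
\item If $M_{J-1}=0$, then $|\lin{a,w_J}|\le\sigma\sqrt\kappa$ for each of the $n$ queries $a$.
\end{enumerate}

The bound involving $w_0$ is the Cauchy--Schwarz inequality. Fix $j\ge1$ and condition on all the noise sequences other than $w_j$. The algorithm reads $\theta_j$ only in the while-loops of levels $j-1$ and $j$. For $j=J$, only the first of these loops exists.

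Call a \emph{log} any finite sequence of triples
\[
(\text{query index},\ \text{level},\ \text{sign})\in[n]\times\{j-1,j\}\times\{\pm1\}.
\]
The \emph{replay} of a log is the run in which those while-loops are replaced by the corrections $\pm Ca$ listed in the log. The other loops, the optimizer and the factorization operate as usual. The replay of a fixed log does not depend on $w_j$. By induction over the operations of the algorithm, the true run coincides with the replay of its own log. That log has length $M_{j-1}+M_j$.

There are at most $(4n)^M$ logs of length $M$. The replay of each one ends with a fixed vector $u_{j-1}$ and, if $j<J$, a fixed vector $u_j$. For a fixed $u$,
\[
\Pr\big[|\lin{u,w_j}|>\sigma\norm u\sqrt{\kappa(M+1)}\big]\le2e^{-\kappa(M+1)/2}.
\]
Since $4ne^{-\kappa/2}\le1/2$, the probability that such a deviation occurs for some log is at most
\[
\sum_{M\ge0}4(4n)^Me^{-\kappa(M+1)/2}\le8e^{-\kappa/2}.
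\]
A union bound over $j$ gives (E1).

For (E2), consider the replay of the empty log with $j=J$. Its $n$ queries have norm at most $1$ and do not depend on $w_J$. They all satisfy the bound in (E2), except with probability $2ne^{-\kappa/2}$. If $M_{J-1}=0$, this replay is the true run. The total failure probability is at most $(8J+2n)e^{-\kappa/2}\le\beta$.

The rest of the proof is deterministic and assumes (E1) and (E2).

\medskip\noindent{\bf Step II: a potential for adjacent levels.} For $0\le j<J$, define
\[
\Phi_j=\norm{u_j}^2+2\lin{u_j,w_j-w_{j+1}}.
\]
Initially $\Phi_j=0$. By (E1), its final value satisfies
\begin{equation}\label{eq:lower}
\Phi_j\ge\norm{u_j}^2-2(b_j+b_{j+1})\norm{u_j}\ge-(b_j+b_{j+1})^2 .
\end{equation}

Consider one query $a\ne0$, and suppose it causes $p$ corrections at level $j$ and $q$ corrections at level $j+1$. Let $r$ and $r'$ be the values of $\lin{a,u_j+w_j-w_{j+1}}$ before and after the entire query. The vector $u_j$ changes by $(r'-r)a$, so $\Phi_j$ decreases by exactly $r^2-r'^2$. Level $j+1$ finishes before level $j$ starts, so $|r'|\le C$. We claim that
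\begin{equation}\label{eq:drop}
r^2-r'^2\ge(p-2q)C^2 .
\end{equation}
Suppose first that $q=0$. Each correction replaces a discrepancy of size $s>C$ by one of size $s-C$, and $s^2-(s-C)^2>C^2$. This proves~\eqref{eq:drop}.

Suppose next that $q\ge1$. When level $j$ starts, its discrepancy has size at most $|r|+qC$. It needs size at least $pC$ to cause $p$ corrections. Hence $|r|\ge(p-q)_+C$, and
\[
r^2-r'^2\ge\big((p-q)_+^2-1\big)C^2\ge(p-q-1)C^2\ge(p-2q)C^2,
\]
where the middle inequality uses that $p-q$ is an integer.

Summing~\eqref{eq:drop} over the queries and applying~\eqref{eq:lower}, we obtain
\begin{equation}\label{eq:rec}
M_j\le2M_{j+1}+\frac{2b_j^2+2b_{j+1}^2}{C^2},\qquad0\le j<J .
\end{equation}

\medskip\noindent{\bf Step III: geometric decay.} For $j\ge1$, the choice $C^2=64\sigma^2\kappa$ gives $2b_j^2/C^2=(M_{j-1}+M_j+1)/32$. We show by downward induction that
\begin{equation}\label{eq:decay}
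M_j\le M_{j-1}/8,\qquad j=J,\dots,1 .
\end{equation}
This is trivial when $M_j=0$, and in particular for $j=J$. Let $1\le j<J$ and $M_j\ge1$. By~\eqref{eq:rec} and $M_{j+1}\le M_j/8$,
\[
M_j\le2M_{j+1}+\frac{M_{j-1}+2M_j+M_{j+1}+2}{32}\le\frac{M_j}4+\frac{M_{j-1}+5M_j}{32}.
\]
Thus $19M_j\le M_{j-1}$, which proves~\eqref{eq:decay}.

If $M_0\ge1$, then~\eqref{eq:rec} with $j=0$ gives
\[
M_0\le2M_1+\frac2{C^2}+\frac{M_0+M_1+1}{32}\le\frac{11}{32}M_0+\frac2{C^2}.
\]
In every case, therefore,
\[
M_0\le\frac4{C^2}=\frac{N^2\rho}{32J\kappa}<\frac{N^2\rho}8\le8^{J-1}.
\]
By~\eqref{eq:decay}, $M_{J-1}<1$, so $M_{J-1}=0$. Also $\sum_jM_j\le2M_0\le N^2\rho$.

\medskip\noindent{\bf Step IV: accuracy.} When a query $a$ is answered, each pair of adjacent levels agrees on it to within $C$. Since $\theta_0=0$ and $e_J=0$, property (E2) gives
\[
|\lin{a,e_0}-\lin{a,\theta}|\le JC+|\lin{a,w_J}|\le JC+C/8\le\tau .
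\]
Multiplying by $\norm{A^t_k}$ and using $\partial_kf(x^t)=\lin{A^t_k,\theta}$ proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:dp}}
Fix the coins of the optimizer. Let $Y^t$ collect the coordinates of $\theta_1,\dots,\theta_J$ created at iteration $t$. The iterates, buffers and answers are functions of $Y^1,\dots,Y^T$, so it suffices to analyze this sequence.

The history $Y^1,\dots,Y^{t-1}$ determines $\psi^t$. Given that history, $Y^t$ is Gaussian with covariance $\sigma^2I$. Let $\delta^t$ be the difference between its means under neighbors $\cD$ and $\cD'$, which differ in records $\xi$ and $\xi'$. For every history,
\[
\sum_t\norm{\delta^t}^2=\frac J{N^2}\norm{\psi^T(\xi)-\psi^T(\xi')}^2\le\frac{4J}{N^2}=2\rho\sigma^2 .
\]
Let $W^t$ be $Y^t$ minus its conditional mean under $\cD'$. Define
\[
\Lambda_\alpha=\exp\Big(\sum_t\frac{\alpha\lin{\delta^t,W^t}}{\sigma^2}-\frac{\alpha^2\norm{\delta^t}^2}{2\sigma^2}\Big).
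\]
Under $\cD'$, successive conditioning gives $\E\Lambda_\alpha=1$. The likelihood ratio is $\Lambda_1$, and the bound above gives $\Lambda_1^\alpha\le e^{\alpha(\alpha-1)\rho}\Lambda_\alpha$. Hence $D_\alpha\le\alpha\rho$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:opt}}
On the event of Theorem~\ref{thm:acc}, $\norm{v^t-\nabla f(x^t)}\le\zeta:=\tau\Gamma$ for all $t$. Smoothness gives
\[
f(x^{t+1})\le f(x^t)-\frac1L\lin{\nabla f(x^t),v^t}+\frac{\norm{v^t}^2}{2L}\le f(x^t)-\frac{\norm{\nabla f(x^t)}^2}{2L}+\frac{\zeta^2}{2L}.
\]
Summing over $t$ shows that $\min_t\norm{\nabla f(x^t)}\le\sqrt{2L\Delta/T}+\zeta$. Selecting the iterate by $\norm{v^t}$ loses at most $2\zeta$. Finally, $\sqrt{2L\Delta/T}\le\sqrt2\,\Gamma/(N\sqrt\rho)\le\zeta$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:minimax}}
Let $\cZ=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_r\}\subset\R^d$, where the $\mathbf e_i$ are coordinate vectors. Let $h$ be the Huber function with $h(0)=0$ and $\nabla h(x)=\clip(Lx,G/2)$. Set $x^1=0$ and
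\[
f(x;\xi)=h(x)-\tfrac G2\lin{\xi,x}.
\]
This loss is convex, $G$-Lipschitz and $L$-smooth. It is at least $-G^2/(8L)$, because $h(x)\ge\frac G2\norm x-G^2/(8L)$. The features $(1,\xi)/\sqrt2\in\R^{r+1}$ give $\norm{A(x)}_F^2\le(1+r)G^2/2\le rG^2$.

Let $k=\lfloor1/(2\sqrt\rho)\rfloor$. Then $k\ge1/(4\sqrt\rho)$ and $rk\le N$. Draw $s\in\{\pm1\}^r$ uniformly. Let the dataset contain $k$ copies of each $s_i\mathbf e_i$, with all remaining records equal to $0$.

Flipping $s_i$ changes $k$ records. The two output laws have KL divergence at most $k^2\rho\le1/4$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Hence $s_i\partial_ih(\hat x)\le0$ with probability at least $1/4$. On this event,
\[
|\partial_if(\hat x)|\ge\frac{Gk}{2N}\ge\frac G{8N\sqrt\rho}.
\]
The fraction of indices $i$ for which the event occurs has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. In that case $\norm{\nabla f(\hat x)}\ge G\sqrt r/(8\sqrt8\,N\sqrt\rho)$, and $8\sqrt8<23$. Some fixed $s$ attains this probability.\hfill$\blacksquare$

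\subsection{Proof of Theorem~\ref{thm:universal}}
Part (i) follows from Theorem~\ref{thm:acc} and Lemma~\ref{le:online} below.

For part (ii), suppose $\E\norm{v^t-\nabla f(x^t)}^2\le\alpha^2$ for every dataset and every $t$. We stack vectors over $t$, so that they have $T$ blocks of length $d$. Let $q_\xi$ be the stacked gradient of the record $\xi$.

Put $H=\lceil\sqrt{k/\rho}\rceil$. For $h\in\{0,\dots,H\}^k$, let $\cD_h$ contain $h_\xi$ copies of each of the $k$ records $\xi$, padded with the zero record. Let $\eta_h$ be $N$ times the stacked error on $\cD_h$, and let $\mu(h)=\E\eta_h$. Every block of $\mu(h)$ has norm at most $N\alpha$.

The datasets $\cD_h$ and $\cD_{h+1_\xi}$ are neighbors if we reserve $H$ positions for each record. The $\chi^2$ divergence between their output laws is at most $e^{2\rho}-1\le4\rho$. By the Cauchy--Schwarz inequality, for every $u$,
\[
|\lin{u,q_\xi+\mu(h+1_\xi)-\mu(h)}|\le2\sqrt\rho\,\big(\E\lin{u,\eta_h}^2\big)^{1/2}.
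\]
Average this over $h\in\{0,\dots,H-1\}^k$. Let $\Sigma$ be the average of $\E\,\eta_h\eta_h^\top$, and let $c_\xi$ be the average of $\mu(h+1_\xi)-\mu(h)$. Jensen's inequality gives
\[
|\lin{u,q_\xi+c_\xi}|\le2\sqrt\rho\,\norm{\Sigma^{1/2}u}\qquad\text{for all }u.
\]
Hence $q_\xi+c_\xi=2\sqrt\rho\,\Sigma^{1/2}\psi(\xi)$ for some $\psi(\xi)$ of norm at most $1$. For the zero record we take $c_\xi=0$ and $\psi(\xi)=0$.

The squared Frobenius norm of the $t$-th block row of $\Sigma^{1/2}$ is the trace of the $t$-th diagonal block of $\Sigma$, which is at most $N^2\alpha^2$. So the columns $q_\xi+c_\xi$ have factorization constant at most $2\sqrt\rho N\alpha$.

The average defining $c_\xi$ telescopes in $h_\xi$, so each block of $c_\xi$ has norm at most $2N\alpha/H$. Using indicator features, the columns $c_\xi$ have factorization constant at most $2\sqrt kN\alpha/H\le2\sqrt\rho N\alpha$.

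The quantity~\eqref{eq:gamma} is subadditive. Indeed, two factorizations with constants $g,g'$ can be concatenated after multiplying their features by $\sqrt{g/(g+g')}$ and $\sqrt{g'/(g+g')}$. Thus $\Gamma_T\le4\sqrt\rho N\alpha$.\hfill$\blacksquare$

\subsection{Additional lemmas}
The construction below combines full-matrix AdaGrad~\citep{adagrad} with the dyadic decomposition of~\citep{tree}. See~\citep{ntu} for online factorization of scalar queries.

\begin{lemma}\label{le:online}
Let $Q^1,\dots,Q^T\in\R^{d\times\cZ}$ arrive online, with all columns of norm at most $G$. There is a deterministic polynomial-time online factorization with $\norm{A^t}_F\le6\ell^4\max\{G,\Gamma_t\}$ for every $t$.
\end{lemma}

\begin{proof}
All the bounds below apply to any prefix of the input.

\medskip\noindent{\bf Step I: bounds on average over records and times.} For an input sequence $B^1,B^2,\dots$, let $S^t=(\sum_{s\le t}B^{s\top}B^s)^{1/2}$. The square root is operator monotone, so $D^t:=S^t-S^{t-1}\succeq0$. Form the feature matrix $\Psi^t$ by appending the rows of $(D^t)^{1/2}$ to $\Psi^{t-1}$. Then $\Psi^{t\top}\Psi^t=S^t$.

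Set $A^t=B^t(S^t)^+\Psi^{t\top}$. The rows of $B^t$ lie in the range of $S^t$, so $A^t\Psi^t=B^t$. Writing $S=S^t$ and $D=D^t$, we have $B^{t\top}B^t=SD+DS-D^2$. The range of $D$ lies in that of $S$, so
\[
\norm{A^t}_F^2=\tr\big(S^+(SD+DS-D^2)\big)\le2\tr D .
\]
It follows that
\begin{equation}\label{eq:ada}
\sum_\xi\norm{\psi^t(\xi)}^2=\tr S^t,\qquad\sum_{s\le t}\norm{A^s}_F^2\le2\tr S^t .
\end{equation}
Here $\tr S^t$ is the nuclear norm of the stacked input. The nuclear norm of a product is at most the product of the Frobenius norms. Hence, if at most $n$ inputs are nonzero and at most $k$ columns are ever nonzero,
\begin{equation}\label{eq:nuc}
\tr S^t\le\Gamma(B^1,\dots,B^t)\sqrt{nk}.
\end{equation}

\medskip\noindent{\bf Step II: a bound for every record.} Given parameters $n$ and $\gamma$, we construct features that always have norm at most $1$. If at most $n$ of the inputs $Q^t$ are nonzero and their factorization constant is at most $\gamma$, the construction will be an exact factorization with
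\begin{equation}\label{eq:step2}
\sum_t\norm{A^t}_F^2\le4\ell^6\gamma^2n .
\end{equation}

Index coordinates by the dyadic subintervals of $[1,T]$. Let $p_t$ be the indicator of the dyadic partition of $[1,t]$. Let $y_s$ be the indicator of the intervals containing $s$, with $y_\infty=0$. Then
\[
\lin{p_t,y_s}=\mathbf 1[s\le t],\qquad\norm{p_t}^2\le\ell-1,\qquad\norm{y_s}^2\le\ell-1 .
\]

We use stages $i=0,1,\dots$ for as long as $k_i:=2^{-i}|\cZ|\ge1$. There are at most $\ell$ stages. A record $\xi$ enters stage $i$ at a time $s_i(\xi)$, possibly infinite, with $s_0(\xi)=1$. Stage $i$ runs Step I on the matrices with columns $Q^t(\xi)\mathbf 1[s_i(\xi)\le t]$, and produces $A_i^t$ and $\psi_i^t$. We let $s_{i+1}(\xi)$ be the first time at which
\[
\norm{\psi_i^t(\xi)}^2>c_i:=2\ell\gamma\sqrt{n/k_i}.
\]
A column that has been zero so far has zero features, so $s_{i+1}(\xi)\ge s_i(\xi)$.

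Suppose the input satisfies the conditions on $n$ and $\gamma$. Tensoring one of its factorizations with $\lin{p_t,y_{s_i(\xi)}}$ shows that the input to stage $i$ has factorization constant at most $\ell\gamma$. If at most $k_i$ records enter stage $i$, then~\eqref{eq:nuc} gives $\tr S^t\le\ell\gamma\sqrt{nk_i}$. By~\eqref{eq:ada}, at most $k_i/2$ records then enter stage $i+1$. By induction these bounds hold at every stage, and no record leaves the last stage.

Let $\bar\psi_i^t(\xi)$ be $\psi_i^t(\xi)$ with all coordinates created at time $s_{i+1}(\xi)$ or later set to zero. For every input, $\norm{\bar\psi_i^t(\xi)}^2\le c_i$. Moreover,
\[
Q^t(\xi)\,\mathbf 1[s_i(\xi)\le t<s_{i+1}(\xi)]=\big(A_i^t\otimes(1,-p_t)^\top\big)\big(\bar\psi_i^t(\xi)\otimes(1,y_{s_{i+1}(\xi)})\big).
\]
This identity can be used online. We create a tensor coordinate once its first factor exists and its dyadic interval, if it has one, has ended. Its value is then determined for every record. The matrix at time $t$ uses only such coordinates.

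Summing the identity over $i$ recovers $Q^t(\xi)$. Divide the features of stage $i$ by $\ell\sqrt{c_i}$, multiply its matrices by the same number, and concatenate the stages. Each stage contributes at most $1/\ell$ to the squared norm of a feature vector. By~\eqref{eq:ada}, it contributes at most
\[
\ell^2c_i\cdot\ell\cdot2\ell\gamma\sqrt{nk_i}=4\ell^5\gamma^2n
\]
to the sum of squared Frobenius norms. This proves~\eqref{eq:step2}.

\medskip\noindent{\bf Step III: a bound for every time.} Run copies of Step II with $n_j=2^{-j}T\ge1$. There are at most $\ell$ copies. Copy $0$ receives every $Q^t$. If copy $j$ returns a matrix with squared Frobenius norm above $8\ell^6\gamma^2$, then $Q^t$ is also passed to copy $j+1$. A copy that does not receive $Q^t$ receives the zero matrix, for which it returns zero.

Suppose $\Gamma_t\le\gamma$. Replacing inputs by zero does not increase the factorization constant. By~\eqref{eq:step2} and induction, copy $j$ passes on at most $n_j/2$ inputs up to time $t$, so the last copy passes on none. We use the first copy that does not pass the input on. Concatenating the copies, with features scaled by $\ell^{-1/2}$, gives $\norm{A^t}_F^2\le8\ell^7\gamma^2$.

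\medskip\noindent{\bf Step IV: unknown $\gamma$.} Indicator features show that $\Gamma_t\le G\sqrt{|\cZ|}$. Run Step III for $\gamma=2^iG$ with $0\le i\le\lceil\frac12\log_2|\cZ|\rceil$. Concatenate these instances, of which there are at most $\ell$, with features scaled by $\ell^{-1/2}$. The feature norm is at most $1$ whether or not the guesses are correct.

At time $t$, among the instances that factor $Q^t$ exactly, use one whose matrix has the least Frobenius norm. Some guess satisfies $\Gamma_t\le\gamma\le2\max\{G,\Gamma_t\}$. Hence $\norm{A^t}_F\le2\sqrt8\,\ell^4\max\{G,\Gamma_t\}\le6\ell^4\max\{G,\Gamma_t\}$.
\end{proof}

\end{document}
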